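\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vh}{\widehat{\mathrm{V}}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\example}[1]{\medskip\noindent\underline{Example} (\textit{#1}): }

\begin{document}
\title{Certifying Robust Standard Errors by Simulation:\\ A Sharp Threshold for Two-arm Experiments\\ with Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper determines how many times a randomization must be rerun in order to certify a ``robust'' confidence interval without assuming anything about the design. The setting is a two-arm experiment with $n$ units and outcomes that obey a known bound. The researcher knows the design only through $B$ simulated assignments.

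Two things are asked of an interval. First, it should cover with probability at least $1-\alpha$ in every design and at every $n$. Second, if the design happens to assign units by independent fair coins, it should be asymptotically no longer, in probability, than the usual interval based on Eicker-Huber-White standard errors. For fixed $\alpha\le 0.3$, the threshold is
\begin{align*}
B=\frac{\log_2 n}{\alpha}.
\end{align*}
With $1-\epsilon$ times this many draws, no procedure meets both requirements (Theorem \ref{thm.lower}). With $1+\epsilon$ times this many, both can be met, for the Horvitz-Thompson estimator, OLS and other smooth estimators (Theorem \ref{thm.upper}). The procedure reports the robust interval, widened by $o(n^{-1/2})$, when the draws pass a test. Otherwise it reports the whole line.

The question comes from Middleton (2021). That paper gives a variance bound estimator for nearly any design and recovers Eicker-Huber-White standard errors as its Bernoulli case. It suggests rerunning the randomization when assignment probabilities are intractable, and its consistency results place conditions on the first- and second-order design matrices. Later work improves the bounds or the conditions, taking the assignment probabilities as known or simulated to any precision (Harshaw, Middleton and S\"avje, 2021; Chang, 2023; Klosin and Roth, 2026). Sandoval et al.\ (2026) give finite-sample intervals of the right order of length for known Bernoulli and completely randomized designs.

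The closest work on simulated designs concerns estimation. Fattorini (2006) and Aronow and Samii (2017) study Horvitz-Thompson estimators with simulated probabilities. Chen, Valiant and Valiant (2020) compute nearly minimax linear estimators from polynomially many draws. On the side of inference, Ferman (2026) explains why holding outcomes fixed and redrawing assignments need not reveal true coverage. The results below say how many draws it takes for some use of such a simulation to guarantee coverage at no asymptotic cost under Bernoulli assignment.

\subsection{The simulation model}

Unit $i$ has nonrandom potential outcomes $y_{+i}$ under treatment and $y_{-i}$ under control. They may be vectors of a fixed dimension $D$.

\begin{condition}[Bounded outcomes]\label{cond.y}
Every potential outcome lies in $[-1,1]^D$.
\end{condition}

A \textit{design} is any distribution on $\{-1,+1\}^n$. The \textit{Bernoulli design} is the uniform one. Let $s^0,s^1,\dots,s^B$ be independent draws from the design, and put $M:=B+1$. Draw $b$ would reveal the outcomes $Y^b_i$, equal to $y_{+i}$ if $s_i^b=+1$ and to $y_{-i}$ otherwise. Only draw $0$ is carried out, so the data are $(s^0,\dots,s^B,Y^0)$.

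\subsection{Notation}

An \textit{entry} is one of the $2n$ indices $a=(\pm,i)$ of the stacked outcome vector $y$. Let $R_a^b=1$ if draw $b$ observes entry $a$, and $R_a^b=0$ otherwise. Throughout, $\alpha\in(0,0.3]$ and $\epsilon\in(0,1)$ are fixed. The variable $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $z:=\Phi^{-1}(1-\alpha/2)>1$. For vectors, $|\cdot|$ is the Euclidean norm and $\circ$ is elementwise multiplication. Constants may depend on $\alpha$ and $\epsilon$.

\section{Estimators and intervals}

The average treatment effect and its Horvitz-Thompson estimator for the Bernoulli design, evaluated at draw $b$, are
\begin{align*}
\delta:=\frac1n\sum_i(y_{+i}-y_{-i}),\qquad \hd_b:=\frac2n\sum_i s_i^bY_i^b .
\end{align*}

\begin{definition}[Smooth estimators and robust intervals]
Let $F:\mathbb{R}^D\to\mathbb{R}$ be a fixed, continuously differentiable function. The smooth estimator of $F(\delta)$ is $F(\hd_0)$. Its robust interval is $F(\hd_0)\pm z\Vh_0^{1/2}$, where
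\begin{align*}
\Vh_b:=\frac4{n^2}\sum_i\big(\nabla F(\hd_b)'Y_i^b\big)^2 .
\end{align*}
\end{definition}

\example{Horvitz-Thompson} With $D=1$ and $F$ the identity, $\Vh_0$ is the variance bound estimator of Middleton (2021) for the Bernoulli design.\hfill$\triangle$

\example{OLS} Let $x_a$ be the bounded regressor vector of entry $a$, made up of the two arm indicators and a fixed number of covariates. Give entry $a$ the vector outcome $\pm(x_ax_a',x_ay_a)$, signed by arm and rescaled to meet Condition \ref{cond.y}. Suppose the eigenvalues of $n^{-1}\sum_ax_ax_a'$ are bounded away from zero. Take $F(\mathbf{A},\mathbf{b})=c'\mathbf{A}^{-1}\mathbf{b}$, smoothly cut off near singular $\mathbf{A}$, where $c$ contrasts the two intercepts. Then $F(\delta)$ is the average treatment effect. Away from the cutoff, $F(\hd_0)$ is the OLS estimator and $\Vh_0$ is the HC0 estimator of White (1980).\hfill$\triangle$

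\begin{definition}[Validity in any design]
An interval $I$, computed from the data, is valid in any design if $\Pr(F(\delta)\in I)\ge1-\alpha$ for every $n$, every design and every $y$ satisfying Condition \ref{cond.y}.
\end{definition}

\section{A lower bound}

In this section $D=1$, $F$ is the identity and $B=\lfloor(1-\epsilon)\alpha^{-1}\log_2n\rfloor$. The aim is to construct an experiment in which, with probability above $\alpha$, the estimate is more than $z$ standard errors from the truth while the data look like Bernoulli data. Outcomes are first taken to be unbounded. They are made bounded in Section \ref{sec.bounded}.

\subsection{A design that imitates Bernoulli assignment}

\begin{lemma}\label{lem.mix}
There are $x>z$, $v\in(0,1)$ and $\gamma\in(\alpha,\alpha/(1-\epsilon))$ with the following property. If $\rho\phi$ is the density of $\pm x+\sqrt v Z$, with an independent fair sign, then $\gamma\sup\rho<1$.
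\end{lemma}

\begin{proof}
Take $v=1/(1+x^2)$. The function $\rho$ is even, and maximizing its two terms separately over $[0,\infty)$ gives
\begin{align*}
\sup\rho\le\tfrac12\sqrt{1+x^2}\,\big(e^{(1+x^2)/2}+e^{-x^2(1+x^2)/2}\big).
\end{align*}
Inequality 7.1.13 of Abramowitz and Stegun (1964) gives $\alpha/2\le2\phi(z)/(z+\sqrt{z^2+8/\pi})$, which is at most $\phi(z)/\sqrt{z^2+2/\pi}$. So, at $x=z$,
\begin{align*}
\alpha\sup\rho\le\sqrt{\frac{1+z^2}{z^2+2/\pi}}\;\frac{e^{1/2}+e^{-z^2-z^4/2}}{\sqrt{2\pi}} .
\end{align*}
The right side decreases in $z$ and is below $0.83$ at $z=1$. Now take $x$ slightly above $z$ and $\gamma$ slightly above $\alpha$.
\end{proof}

Define $\bar\rho$ by
\begin{align}\label{eq.mix}
\gamma\rho+(1-\gamma)\bar\rho=1 .
\end{align}
Then $\E\bar\rho(Z)=1$, and $\bar\rho$ is Lipschitz, bounded and bounded away from zero. Also $|(\log\rho)'(w)|\le C(1+|w|)$.

Two models will be compared. Each picks a design and outcomes at random, and then runs the experiment with these held fixed. Put $K:=\log n$.

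\begin{definition}[Reference model]
The design is Bernoulli and $y_{\pm i}=\xi_i\pm\Theta/\sqrt n$, where the $\xi_i\sim N(0,1)$ and $\Theta\sim N(0,K^2)$ are independent. Its law is $P_0$.
\end{definition}

For the second model, fix $\beta$ with $\gamma(1-\epsilon)/\alpha<\beta<1$, and put $m:=\lfloor\beta\log_2n\rfloor$. Give the units independent uniform labels $\nu_i\in\mathbb{F}_2^m$, and let $n_\nu$ count the units with label $\nu$. By Chernoff's inequality, with probability tending to one all $n_\nu$ lie within a factor $1\pm n^{-c_1}$ of $n2^{-m}$, where $c_1:=(1-\beta)/3$.

For each \textit{frequency} $\omega\in\mathbb{F}_2^m$ define vectors in $\mathbb{R}^n$ by
\begin{align*}
\chi_\omega(i):=(-1)^{\omega'\nu_i},\qquad u_\omega(i):=\chi_\omega(i)\big/\sqrt{2^mn_{\nu_i}} .
\end{align*}
The $u_\omega$ are orthonormal, and
\begin{align}\label{eq.u}
\chi_{\omega'}\circ u_\omega=u_{\omega+\omega'},\qquad |u_\omega-\chi_\omega/\sqrt n|=O(n^{-c_1}).
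\end{align}

\begin{definition}[Imitation model]
Put $N:=B^3$. Include each frequency in a set $\Omega$ independently with probability $N2^{-m}$. Let $y_\pm=\mu\pm\tau$, with
\begin{align*}
\mu:=\xi+\sum_\omega \mu_\omega u_\omega,\qquad \tau:=\sum_\omega \tau_\omega u_\omega .
\end{align*}
Given the labels and $\Omega$, the following are independent:
\begin{itemize}
\item $\xi$ is standard normal on the orthogonal complement of the $u_\omega$;
\item $\mu_\omega=\pm x$ with a fair sign if $\omega\in\Omega$, and $\mu_\omega\sim N(0,1-v)$ otherwise;
\item $\tau_0\sim N(0,1+K^2)$, and $\tau_\omega\sim N(0,v)$ for $\omega\ne0$.
\end{itemize}
With probability $\gamma$ the design returns a \textnormal{parity draw}, $s=\chi_\omega$ with $\omega$ uniform on $\Omega$. Otherwise it returns a \textnormal{tilted draw}, with probabilities proportional to $\bar\rho(\ip{\mu}{s}/\sqrt n)$. Let $P_1$ be the law of this model given that draw $0$ is a parity draw.
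\end{definition}

On the negligible event that $\Omega$ is empty or the label counts are out of range, use any design and outcomes. Write $\omega_b$ for the frequency of a parity draw $b$.

\begin{lemma}\label{lem.tv}
The laws of the data under $P_0$ and $P_1$ differ by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
Write $Y=Y^0$ and $X_b:=\ip{Y}{s^b}/\sqrt n$. By (\ref{eq.u}), under $P_1$,
\begin{align*}
Y=\xi+\sum_\omega(\mu_\omega+\tau_{\omega+\omega_0})u_\omega .
\end{align*}
We change $P_1$ three times, each time by $o(1)$ in total variation.

First, tilt by $Y$ in place of $\mu$. Since $\bar\rho$ is Lipschitz and bounded below, the conditional cost over all draws is $O(B|\tau|/\sqrt n)$. This tends to zero because $|\tau|^2=O_p(2^m+K^2)$.

Second, let the drawn frequencies be independent and uniform on $\mathbb{F}_2^m$, and let $\Omega$ contain them and every other frequency independently with probability $N2^{-m}$. If $k\le M$ distinct frequencies are drawn, the old law has density $(N/|\Omega|)^k$ with respect to the new one. The frequencies are distinct with probability tending to one, and this density tends to one in probability, because $B^2/N\to0$.

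Given the labels and the drawn frequencies, the coefficients $\ip{Y}{u_\omega}$ are now independent. Their density is $\rho\phi$ at $\omega_b$ for $b\ge1$, and $\{1+N2^{-m}(\rho-1)\}\phi$ at a frequency that was not drawn. At $\omega_0$ the law is that of $\pm x+N(0,1+K^2)$.

Third, make the undrawn coefficients standard normal and the one at $\omega_0$ exactly $N(0,1+K^2)$. The former has total chi-square divergence $O(N^22^{-m})$. The latter costs $O(1/K)$.

Call the result $P_*$. Let $Q$ be the law that differs from $P_*$ in that tilted draws are uniform and $Y$ is standard normal, independent of everything else. Let $\rho_0\phi$ be the $N(0,1+K^2)$ density. Outside a negligible event,
\begin{align*}
\frac{dP_*}{dQ}=\rho_0(\ip{Y}{u_{\omega_0}})\prod_{b\ge1\text{ parity}}\rho(\ip{Y}{u_{\omega_b}})\prod_{b\text{ tilted}}\frac{\bar\rho(X_b)}{C(Y)},
\end{align*}
where $C(Y)$ is the mean of $\bar\rho(\ip{Y}{s}/\sqrt n)$ over uniform $s$.

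Under $P_*$, the vector $Y$ is a standard normal vector plus one of norm $O_p(\log n)$. The Berry-Esseen inequality for Lipschitz functions bounds the Wasserstein distance between $\sum_ia_is_i$ and $|a|Z$ by $C\sum_i|a_i|^3/|a|^2$ (Chen, Goldstein and Shao, 2011). So $C(Y)=1+O_p(n^{-1/2})$. By (\ref{eq.u}), $\ip{Y}{u_{\omega_b}}-X_b=O_p(n^{-c_1}\log n)$ uniformly over parity draws. The derivatives of $\log\rho$ and $\log\rho_0$ at these points are $O_p(\log n)$. Hence, under $P_*$,
\begin{align*}
\frac{dP_*}{dQ}=(1+o_p(1))\,\mathcal{L},\qquad \mathcal{L}:=\rho_0(X_0)\prod_{b\ge1\text{ parity}}\rho(X_b)\prod_{b\text{ tilted}}\bar\rho(X_b).
\end{align*}

There are $\gamma B+o_p(B)$ parity draws, which falls short of $m$ by a multiple of $\log n$. So the event $\mathcal{I}$ that their frequencies are linearly independent has probability tending to one. For any event $\mathcal{E}$ determined by the data, it follows that
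\begin{align*}
P_*(\mathcal{E})\le(1+o(1))\,\E_Q[\mathbf{1}_{\mathcal{E}\cap\mathcal{I}}\,\mathcal{L}]+o(1).
\end{align*}
Under $Q$, given the types of the draws and linearly independent frequencies, all $M$ draws are independent and uniform, because the labels are. Averaging over the types then removes the factors with $b\ge1$, by (\ref{eq.mix}). The remaining factor $\rho_0(X_0)$ gives the law of the data under $P_0$. So $P_*(\mathcal{E})\le P_0(\mathcal{E})+o(1)$, uniformly in $\mathcal{E}$.
\end{proof}

\begin{remark}
Parities of labels are a standard source of limited independence (Alon, Babai and Itai, 1986). Here the threshold enters through $2^m\ll n$. The treatment effects then have $|\tau|^2=o_p(n)$ and leave the tilted draws almost untouched. Along the parity draws they add noise of variance $v$, which hides the errors $\pm x$ inside a normal distribution.
\end{remark}

\subsection{Bounded outcomes and arbitrary intervals}\label{sec.bounded}

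In either model define the scaled error
\begin{align*}
W:=\frac{\sqrt n}{2}(\hd_0-\delta)=\frac1{2\sqrt n}\sum_is_i^0(y_{+i}+y_{-i}).
\end{align*}
Let $W_L$ be the same quantity for the outcomes $L\tanh(y/L)$.

\begin{lemma}\label{lem.clip}
For every $\eta>0$ there is an $L$ such that $\limsup_n\Pr(|W_L-W|>\eta)\le\eta$ under both $P_0$ and $P_1$.
\end{lemma}

\begin{proof}
Let $r(w):=L\tanh(w/L)-w$. It is odd, with $|r'|\le1$ and bounded $r''$. Both $\E r(Z)^2$ and $\E r'(Z)$ tend to zero as $L\to\infty$. Under $P_0$ the signs $s_i^0$ are independent of $y$, so $\E(W_L-W)^2\le\E r(Z)^2+o(1)$.

Under $P_1$, form $y^\circ_\pm$ by replacing $\mu_\omega$ for $\omega\in\Omega$ with fresh $N(0,1-v)$ variables $\mu^\circ_\omega$, and $\tau_0$ with a fresh $N(0,v)$ variable. Each of $y_+^\circ$ and $y_-^\circ$ is standard normal given the labels, $\Omega$ and $\omega_0$. The difference $y_\pm-y^\circ_\pm$ is a combination of the $u_\omega$ with $\omega\in\Omega\cup\{0\}$, whose absolute coefficients sum to $O_p(N+K)$.

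For each such $\omega$, the sum $n^{-1/2}\sum_is_i^0r'(y^\circ_{\pm i})u_\omega(i)$ has conditional variance at most $1/n$. Its conditional mean is $\E r'(Z)\mathbf{1}\{\omega=\omega_0\}+O(n^{-c_1})$. Since $\omega_0\neq0$ with probability tending to one, Taylor's theorem gives
\begin{align*}
W_L-W=\frac1{2\sqrt n}\sum_is_i^0\{r(y^\circ_{+i})+r(y^\circ_{-i})\}+\E r'(Z)\,(\mu_{\omega_0}-\mu^\circ_{\omega_0})+o_p(1).
\end{align*}
The first term has second moment at most $\E r(Z)^2$. The second has second moment at most $(1+x^2)\{\E r'(Z)\}^2$.
\end{proof}

\begin{theorem}[Too few draws]\label{thm.lower}
There is an $\eta>0$, depending only on $\alpha$ and $\epsilon$, with the following property. Let $I$ be any interval for $\delta$, possibly randomized, that uses at most $(1-\epsilon)\alpha^{-1}\log_2n$ simulated draws and is valid in any design. Then for all large $n$ there are outcomes satisfying Condition \ref{cond.y} such that, in the Bernoulli design,
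\begin{align*}
\Pr\Big(\textnormal{length}(I)>(1+\eta)\,2z\Vh_0^{1/2}\ \textnormal{ and }\ n\Vh_0\ge\eta\Big)\ge\eta .
\end{align*}
Here $\Vh_0$ may be the Horvitz-Thompson variance bound estimator or the HC0 estimator for the difference in means.
\end{theorem}

\begin{proof}
A procedure may ignore draws, so take $B$ as above. Fix a small $\eta$ and take $L$ from Lemma \ref{lem.clip}. In both models apply the procedure to the outcomes $\tanh(y/L)$. Its coverage is at least $1-\alpha$ in each, since each is a mixture of experiments satisfying Condition \ref{cond.y}.

Subtract $I$ from the Horvitz-Thompson estimate for these outcomes and multiply by $L\sqrt n/2$. This gives an interval $J$, determined by the data and the procedure's own randomness, such that $I$ covers exactly when $W_L\in J$.

Let $\mathcal{S}$ be the event that $J$ has length at most $2z(1+\eta)$. Let $\mathcal{T}$ be the event that $J$ comes within $2\eta$ of $x$ or $-x$. Suppose that $P_0(\mathcal{S}^c)\le2\eta$ along a subsequence.

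Under $P_0$ the data depend on $W\sim N(0,1)$ only through $W+\Theta$. As $K\to\infty$, the conditional law of $W$ given the data approaches $N(0,1)$ in total variation, in probability. An interval of length $2z$ has normal probability at most $1-\alpha$. If it contains $x$ or $-x$, the probability is at most $\Phi(x)-\Phi(x-2z)=:1-\alpha-\kappa$, and $\kappa>0$ because $x>z$. By Lemma \ref{lem.clip},
\begin{align*}
1-\alpha\le P_0(W_L\in J)\le1-\alpha-\kappa P_0(\mathcal{S}\cap\mathcal{T})+O(\eta)+o(1).
\end{align*}
So $P_0(\mathcal{T})\le O(\eta)+o(1)$, and Lemma \ref{lem.tv} gives the same bound for $P_1(\mathcal{T})$.

Under $P_1$, (\ref{eq.u}) gives $W=\ip{\mu}{s^0}/\sqrt n=\mu_{\omega_0}+o_p(1)$, and $\mu_{\omega_0}=\pm x$. So in the imitation model the interval misses with probability at least $\gamma(1-O(\eta))-o(1)$. For small $\eta$ this exceeds $\alpha$, a contradiction.

Thus $P_0(\mathcal{S}^c)>2\eta$ for all large $n$. Under $P_0$ both versions of $n\Vh_0$ converge in probability to $4\E\tanh^2(Z/L)$, which lies in $(0,4/L^2)$. After decreasing $\eta$ if necessary, the claimed inequality holds on average over the outcomes. So it holds for some outcomes.
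\end{proof}

\begin{remark}
The imitation design gives every assignment probability at least a constant times $2^{-n}$. All pairs of entries from different units are jointly observable, so the lower bound does not come from additional unidentified terms in the design matrix.
\end{remark}

\section{Certifying the robust interval}

This section gives a test that Bernoulli data pass with probability tending to one. It then shows that, in \textit{any} list of $M$ assignments, at most $\alpha M$ can both pass the test and produce an interval that misses. Coverage follows because the realized draw is exchangeable with the simulated ones. Barber et al.\ (2021) use a count of this kind for the jackknife+.

Surplus draws can be discarded, so assume the following.

\begin{condition}[Number of draws]\label{cond.M}
$(1+\epsilon)\alpha^{-1}\log_2n\le M\le3\alpha^{-1}\log_2n$.
\end{condition}

\subsection{The certificate}

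Take scalar outcomes first. For $a=(\pm,i)$ put $w_a^b:=y_as_i^b/\sqrt n$. For a set $\Lambda$ of entries and a set $T$ of draws, define
\begin{align*}
f_\Lambda(b;T):=\sum_{a\in\Lambda}w_a^b\prod_{k\in T}(1-2R_a^k).
\end{align*}
The subscript is dropped when $\Lambda$ contains all entries. Then $f(b;\emptyset)=\sqrt n(\hd_b-\delta)$, which is never observed. However, for $j\notin T$ the difference
\begin{align}\label{eq.diff}
V_j(b;T):=f(b;T)-f(b;T\cup\{j\})=2\sum_aR_a^jw_a^b\prod_{k\in T}(1-2R_a^k)
\end{align}
involves only outcomes that draw $j$ observes. Put $\sigma_j^2:=4n^{-1}\sum_i(Y_i^j)^2$.

To compare these differences with independent normal variables, let
\begin{align*}
\Delta_{j,p}(b;k_1,\dots,k_\ell):=V_j(b;\{k_1,\dots,k_\ell\})^p-\sigma_j^p\,\E Z^p
\end{align*}
if $j,b,k_1,\dots,k_\ell$ are distinct, and let it be zero otherwise. With all indices ranging over $\{0,\dots,B\}$, define $\Gamma_{j,0,p}:=|M^{-1}\sum_b\Delta_{j,p}(b)|$ and, for $\ell\ge1$,
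\begin{align*}
\Gamma_{j,\ell,p}:=\frac1{M^{\ell+1}}\sum_{k_1,\dots,k_\ell,k'}\Big|\frac1M\sum_b\Delta_{j,p}(b;k_1,\dots,k_\ell)\,\Delta_{j,p}(b;k_1,\dots,k_{\ell-1},k')\Big| .
\end{align*}
This is a version of the codegree criterion for quasi-random graphs (Chung, Graham and Wilson, 1989).

Next put $g:=\lceil(1+\epsilon/2)\log_2n\rceil$. Choose $\theta\in(0,1/2)$ and $c_0\in(0,1)$ with $(1+\epsilon/2)(1-H_2(\theta))\ge1+c_0$, where $H_2$ is the binary entropy. A unit is \textit{balanced} on a set $G$ of draws if $|\sum_{k\in G}s_i^k|\le\theta|G|$. Two distinct units are \textit{close} on $G$ if $s_i^ks_{i'}^k$ takes one value for all but at most $\theta|G|$ of the $k\in G$. Three kinds of sets are needed.
\begin{itemize}
\item $\Lambda_j(H)$ holds the entries observed in draw $j$ and in no draw of $H$.
\item $\Lambda_j^*(G,H)$ holds the entries of $\Lambda_j(H)$ whose unit is not balanced on $G$.
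\item $\Pi_j(G,H,T)$ holds the ordered pairs of entries from two distinct units, both balanced on $G$, such that draw $j$ observes both, no draw of $H$ observes both, and each draw of $T$ observes exactly one.
\end{itemize}

\begin{definition}[Accepted draw]
Given a constant $C_0$ and integers $L_n$, draw $j$ is accepted if the following hold.
\begin{enumerate}
\item[\textnormal{(C1)}] If $|H|\le\frac12\log_2n$, the number of units with any given sign pattern on $H$ is within a factor $1\pm n^{-1/5}$ of $n2^{-|H|}$. If $|G|=g$, at most $n^{1-c_0/2}$ pairs of units are close on $G$.
\item[\textnormal{(C2)}] $|n^{-1}\sum_i(Y_i^j)^2s_i^js_i^b|\le n^{-1/5}$ for all $b\ne j$.
\item[\textnormal{(C3)}] For all disjoint $T$, $H$ and $P\ne\emptyset$ that do not contain $j$,
\begin{align*}
\sum_{b\in P}f_{\Lambda_j(H)}(b;T)^2\le C_0\frac{|\Lambda_j(H)|}{n}\Big\{|P|\log\frac{eM}{|P|}+(1+|T|+|H|)\log M\Big\}.
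\end{align*}
\item[\textnormal{(C4)}] For all $G\ni j$, $H\subset G\setminus\{j\}$ and $T$ disjoint from $G$, with $\Lambda^*=\Lambda_j^*(G,H)$ and $\Pi=\Pi_j(G,H,T)$,
\begin{align*}
\frac1M\sum_{b\notin G\cup T}f_{\Lambda^*}(b;T)^2\le C_0\frac{|\Lambda^*|}{n},\qquad
\frac1M\sum_{b\notin G\cup T}\Big|\sum_{(a,a')\in\Pi}w_a^bw_{a'}^b\Big|\le C_0\frac{|\Pi|^{1/2}}{n}.
\end{align*}
\item[\textnormal{(C5)}] $\Gamma_{j,\ell,p}\le M^{-1/4}$ for all $0\le\ell\le L_n$ and $1\le p\le L_n$.
\end{enumerate}
For vector outcomes, enumerate the rational vectors $\lambda$ with $\sum_d|\lambda_d|\le1$, and require these conditions of $\lambda'y$ for the first $L_n$ of them.
\end{definition}

Acceptance of draw $j$ depends only on the assignments and $Y^j$. It does not depend on the order of the other draws.

\begin{lemma}\label{lem.pass}
There are $C_0$ and $L_n\to\infty$ such that, in the Bernoulli design, draw $0$ is accepted with probability tending to one, uniformly under Conditions \ref{cond.y} and \ref{cond.M}.
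\end{lemma}

\begin{proof}
It suffices to treat one scalar outcome and one pair $(\ell,p)$, and then to let $L_n$ grow slowly. Note that $4^M$ is polynomial in $n$. The first part of (C1), and (C2), follow from the Chernoff and Hoeffding inequalities with a union bound.

For the second part of (C1), fix $G$. A pair is close with probability at most $2\cdot2^{-g(1-H_2(\theta))}\le2n^{-1-c_0}$. These events are independent along the edges of a forest. So the expected number of sequences of $t$ distinct close pairs that form a forest is at most $n^{(1-c_0)t}$. If there are more than $n^{1-c_0/2}$ close pairs, there are at least $(n^{1-c_0/2}-2t^2)^t$ such sequences. This has probability $O(n^{-c_0t/2})$, and a large fixed $t$ allows a union bound over $G$.

For (C3) and (C4), condition on draw $0$ and on the draws that define the sets. Divide each summand by $|\Lambda_0(H)|/n$, $|\Lambda^*|/n$ or $|\Pi|^{1/2}/n$, as appropriate; empty sets need no check. The results $X_b$ are independent over $b$. Each is the absolute value of a polynomial of degree at most two in $s^b$ with $L^2$ norm at most $2$.

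Bonami's inequality, $\|X\|_p\le(p-1)\|X\|_2$ for such polynomials and $p\ge2$ (O'Donnell, 2014, Theorem 9.21), gives $\E e^{X_b/C}\le2$ for an absolute constant $C$. So $\sum_{b\in P}X_b>C(|P|+t)$ has probability at most $e^{-t}$. For (C3) take $t=|P|\log(eM/|P|)+(4+|T|+|H|)\log M$, for a total failure probability of at most $1/M$. For (C4) take $t=2M$; there are at most $4^M$ choices of sets.

For (C5), Jensen's inequality bounds $\E\Gamma_{0,\ell,p}^2$ by an average of expected products of four $\Delta$'s, or of two when $\ell=0$. These expectations are bounded, and a fraction $O(1/M)$ of them have repeated indices. In the others, given $s^0$, the $V_0$'s involved form a sum over units of independent centered vectors of size $O(n^{-1/2})$. Its covariance is $\sigma_0^2$ times the identity, since the coordinates use distinct products of signs. Its higher cumulants are $O(n^{-1/2})$, and hence so is the expected product. Thus $\E\Gamma_{0,\ell,p}^2=O(1/M)$, and Markov's inequality applies.
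\end{proof}

\subsection{Combining what accepted draws observe}\label{sec.combine}

In this subsection and the next there is no design. Consider any sequence, with $n\to\infty$, of scalar outcomes and lists of $M$ assignments satisfying Conditions \ref{cond.y} and \ref{cond.M}. Let $A$ be the set of accepted draws, and suppose that
\begin{align}\label{eq.A}
|A|>\alpha M\ge(1+\epsilon)\log_2n .
\end{align}

The idea is to split an unobservable sum according to the first accepted draw that observes each term. Partition $\{0,\dots,B\}$ into a bounded number of parts $P$, each of size at most $(\epsilon/4)\log_2n$. By (\ref{eq.A}), for large $n$ and each part there is a set $G\subset A\setminus P$ of size $g$ that also avoids any fixed number of given draws. For $k\in G$, let $H_k$ be the set of members of $G$ smaller than $k$. Put $h_k:=\min\{|H_k|,\lfloor\frac14\log_2n\rfloor\}$. Since $g=O(\log n)$,
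\begin{align}\label{eq.sum}
\sum_{k\in G}(1+|H_k|)\,\varrho^{\,h_k}=O(1)\qquad\text{for each fixed }\varrho\in(0,1).
\end{align}
In the next two lemmas $\|X\|_p^p:=M^{-1}\sum_b|X(b)|^p$, omitting the $b$ in $T\cup J$. The $o(1)$ terms are uniform over $T$ and $J$ of given sizes.

\begin{lemma}\label{lem.lin}
Let $T,J\subset A$ be disjoint sets of fixed sizes. Let $U(J)$ be the set of entries observed in no draw of $J$. Then
\begin{align*}
\|f_{U(J)}(\cdot\,;T)\|_p\le C_p2^{-|J|/2}+o(1),
\end{align*}
where $C_p$ does not depend on $|T|$ or $|J|$.
\end{lemma}

\begin{proof}
It suffices to take $p\ge4$ and $b$ in one part. Choose $G$ avoiding $T\cup J$. Then $U(J)$ is the disjoint union of $U(J\cup G)$ and the sets $\Lambda_k(J\cup H_k)$ for $k\in G$.

Any two units with an entry in $U(G)$ are close on $G$. By (C1) there are $o(\sqrt n)$ such units, so their contribution is $o(1)$.

Also by (C1), $|\Lambda_k(J\cup H_k)|\le4n2^{-|J|-h_k}$. Apply (C3) at draw $k$ to the $t$ largest values of $f_{\Lambda_k(J\cup H_k)}(b;T)^2$. The $t^{th}$ largest is at most
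\begin{align*}
4C_02^{-|J|-h_k}\Big\{\log\frac{eM}{t}+(1+|T|+|J|+|H_k|)\frac{\log M}{t}\Big\}.
\end{align*}
For $t$ uniform on $\{1,\dots,M\}$, the term in braces has $L^{p/2}$ norm at most $C_p'+(1+|H_k|)\,o(1)$. Take square roots and sum over $k$, using (\ref{eq.sum}).
\end{proof}

\begin{lemma}\label{lem.quad}
Let $J\subset A$ have fixed size $r\ge1$, and put $\zeta_n:=2n^{-1}\sum_iy_{+i}y_{-i}$. Then, with $C$ not depending on $r$,
\begin{align*}
\Big\|2^{-r}\sum_{T\subset J}(-1)^{|T|}f(\cdot\,;T)^2-\zeta_n\Big\|_1\le C2^{-r/2}+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Again take $b$ in one part, and choose $G$ avoiding $J$. By (C1), $\sum_i(\sum_{k\in G}s_i^k)^2\le gn+g^2n^{4/5}$. So only $o(n)$ units are unbalanced on $G$.

Apart from $o(\sqrt n)$ entries in $U(G)$, the entries of these units split into the sets $\Lambda_k^*(G,H_k)$. Each has size at most $\min\{o(n),4n2^{-h_k}\}$. By the first bound in (C4) and by (\ref{eq.sum}), they contribute $o(1)$ in $\|\cdot\|_2$ to each $f(\cdot\,;T)$. Lemma \ref{lem.lin} bounds $\|f(\cdot\,;T)\|_2$, so deleting the unbalanced units changes the alternating sum by $o(1)$ in $\|\cdot\|_1$.

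After this deletion, expanding the squares shows that the alternating sum equals $\sum w_a^bw_{a'}^b$. The sum is over ordered pairs of entries of balanced units such that each draw of $J$ observes exactly one of the two. There are three kinds of pairs.

Pairs from a single unit contribute $\zeta_n+o(1)$, whatever the value of $b$.

Next take pairs from distinct units that no draw of $G$ observes together. Each entry is observed in at least $(1-\theta)g/2$ draws of $G$. So all but at most $\theta g$ of these draws observe exactly one of the two, and the units are close. By (C1) there are $o(n)$ such pairs, and each contributes at most $1/n$.

The remaining pairs split into the sets $\Pi_k(G,H_k,J)$ for $k\in G$. Counting sign patterns with (C1) bounds their sizes by $16n^22^{-r}(3/4)^{h_k}$. By the second bound in (C4) and by (\ref{eq.sum}), they contribute at most $C2^{-r/2}$.
\end{proof}

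\begin{remark}
The second kind of pair is where $g>\log_2n$ is needed. With fewer draws, many distinct units share a sign pattern, as the units with a common label do in the imitation model.
\end{remark}

\subsection{Normality of the unobserved errors}

\begin{lemma}\label{lem.normal}
Under (\ref{eq.A}) there is a subsequence along which $\sigma_j\to\sigma$ uniformly over $j\in A$, and the empirical distribution of $\sqrt n(\hd_b-\delta)$, $0\le b\le B$, converges to a centered normal distribution with variance at most $\sigma^2$.
\end{lemma}

\begin{proof}
The quantity $n^{-1}\sum_i(Y_i^j)^2(1+s_i^js_i^k)$ is symmetric in $j$ and $k$. So (C2) gives $|\sigma_j^2-\sigma_k^2|\le8n^{-1/5}$ for $j,k\in A$. Pass to a subsequence along which $\sigma_j\to\sigma$ and $\zeta_n\to\zeta$.

Let $b$ be uniform on $\{0,\dots,B\}$, and let $j_1,j_2,\dots$ be uniform on $A$, all independent. For a finite set $T$ of positive integers put
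\begin{align*}
X_T:=f(b;\{j_t:t\in T\}),
\end{align*}
with $X_T:=0$ if any of these indices, including $b$, coincide. Lemma \ref{lem.lin} with $J=\emptyset$ gives
\begin{align}\label{eq.mom}
\limsup_n\E|X_T|^p\le C_p^p\qquad\text{for every }T .
\end{align}
Coincidences have probability $O(1/M)$, so they are negligible in every moment below.

Write $\E_S$ for expectation given $b$ and $(j_t)_{t\in S}$. Put $m_{\ell,p}:=\E_\emptyset X_T^p$ for $|T|=\ell$; this is a function of $b$. Write $\approx$ when a difference tends to zero in $L^2$. By (\ref{eq.mom}), the differences below then tend to zero in every $L^q$.

\medskip\noindent\textit{Step 1: differences have normal conditional moments.} If $S\subsetneq T$ and $t\notin T$, then
\begin{align}\label{eq.grad}
\E_S(X_T-X_{T\cup\{t\}})^p\approx\sigma^p\,\E Z^p .
\end{align}
To see this, use (\ref{eq.diff}) and pick $k\in T\setminus S$. Average $\Delta_{j_t,p}$ over $j_k$ alone. Since $|A|>\alpha M$, the result has second moment at most $\alpha^{-|T|-1}\max_{j\in A}\Gamma_{j,|T|,p}$. This tends to zero by (C5), and further averaging cannot increase it. The case $\ell=0$ of (C5) likewise gives
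\begin{align}\label{eq.root}
\E(X_\emptyset-X_{\{1\}})^p\to\sigma^p\,\E Z^p .
\end{align}

\medskip\noindent\textit{Step 2: conditional moments depend only on $b$.} We show by induction on $p\geq1$ that
\begin{align}\label{eq.ind}
D_{S,T}:=\E_SX_T^p-m_{|T|,p}\approx0\qquad\text{whenever }S\subsetneq T .
\end{align}
Assume this for all smaller powers. For $0<q<p$ and $t\notin T$,
\begin{align}\label{eq.cross}
\E_S\big[X_T^qX_{T\cup\{t\}}^{p-q}\big]=\E_S\big[X_T^q\,\E_TX_{T\cup\{t\}}^{p-q}\big]\approx m_{|T|,q}\,m_{|T|+1,p-q}.
\end{align}
Expand (\ref{eq.grad}) for $S$ and for $\emptyset$, and subtract. The mixed terms cancel by (\ref{eq.cross}), leaving
\begin{align*}
D_{S,T}+(-1)^pD_{S,T\cup\{t\}}\approx0 .
\end{align*}
So $\E D_{S,T'}^2=\E D_{S,T}^2+o(1)$ for every finite $T'\supset T$.

The case $S=\emptyset$ is trivial. Otherwise take $T'$ to contain $k$ disjoint sets $S_1,\dots,S_k$ of size $|S|$. The variables $D_{S_1,T'},\dots,D_{S_k,T'}$ are projections of $X_{T'}^p$ on mutually orthogonal subspaces. By symmetry each has the same norm as $D_{S,T'}$. Bessel's inequality and (\ref{eq.mom}) give $\limsup_n\E D_{S,T}^2\le C_{2p}^{2p}/k$. The constant does not depend on $T'$, so letting $k\to\infty$ proves (\ref{eq.ind}).

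\medskip\noindent\textit{Step 3: the noise is conditionally normal.} By (\ref{eq.mom}), along a further subsequence the array $(m_{\ell,p})$ converges in distribution and in all moments. Use the same letters for the limit, and put $e:=m_{0,1}$. This is the limit of $\sqrt n(\hd_b-\delta)$, and $m_{0,p}=e^p$. By (\ref{eq.grad}) and (\ref{eq.cross}), almost surely
\begin{align}\label{eq.conv}
\sum_{q=0}^p\binom pq(-1)^{p-q}m_{\ell,q}\,m_{\ell+1,p-q}=\sigma^p\,\E Z^p\qquad(\ell\ge1,\ p\ge1).
\end{align}
Pointwise limits of moment sequences are moment sequences. So (\ref{eq.conv}) says that independent variables with moments $(m_{1,p})_p$ and $(m_{2,p})_p$ have a difference with normal moments, and hence a normal difference. Cram\'er's (1936) theorem states that independent summands of a normal variable are normal, with variance zero allowed. Thus $(m_{1,p})_p$ is almost surely the moment sequence of a normal distribution.

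\medskip\noindent\textit{Step 4: its mean is zero and its variance is constant.} By (\ref{eq.conv}) with $p=1$, the $m_{\ell,1}$ with $\ell\ge1$ are all equal. For $|J|=r$ we have $2^{-r}\sum_{T\subset J}f(b;T)=f_{U(J)}(b;\emptyset)$. Taking $J=\{j_1,\dots,j_r\}$ in Lemma \ref{lem.lin} and applying $\E_\emptyset$ gives
\begin{align*}
\E\big|2^{-r}e+(1-2^{-r})m_{1,1}\big|\le C_12^{-r/2}.
\end{align*}
Letting $r\to\infty$ shows that $m_{1,1}=0$.

Put $v:=m_{1,2}$. By (\ref{eq.conv}) with $p=2$, $m_{\ell,2}$ equals $v$ for odd $\ell$ and $\sigma^2-v$ for even $\ell\ge2$. In the same way Lemma \ref{lem.quad} gives
\begin{align*}
\E\big|\sigma^2/2-v-\zeta+2^{-r}(e^2-\sigma^2+v)\big|\le C2^{-r/2}.
\end{align*}
So $v=\sigma^2/2-\zeta$ is a nonnegative constant.

Finally, (\ref{eq.root}) now says that $e-\sqrt vZ$, with $Z$ independent of $e$, has the moments of $N(0,\sigma^2)$. It therefore has that distribution. Dividing characteristic functions gives $e\sim N(0,\sigma^2-v)$.
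\end{proof}

\subsection{Coverage and length}

\begin{theorem}[Enough draws]\label{thm.upper}
Assume Condition \ref{cond.y}, fix a smooth estimator, and let $B\ge(1+\epsilon)\alpha^{-1}\log_2n$. There are nonrandom $t_n\to0$ and an interval $I$ that is valid in any design such that, in the Bernoulli design,
\begin{align}\label{eq.I}
I=F(\hd_0)\pm\big(z\Vh_0^{1/2}+t_n/\sqrt n\big)
\end{align}
with probability tending to one, uniformly in the outcomes.
\end{theorem}

\begin{proof}
Take $n\ge2$ and discard draws until Condition \ref{cond.M} holds. Call
\begin{align*}
\sqrt n\,\big\{|F(\hd_b)-F(\delta)|-z\Vh_b^{1/2}\big\}
\end{align*}
the \textit{excess} of draw $b$. Let $t_n$ be the least $t\ge0$ such that, for all outcomes and lists of assignments satisfying Conditions \ref{cond.y} and \ref{cond.M}, at most $\alpha M$ accepted draws have excess above $t$. It is finite because excesses are bounded for fixed $n$. Report (\ref{eq.I}) if draw $0$ is accepted, and the whole line otherwise.

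In any design the $M$ draws are exchangeable. So the probability of a miss is the expected fraction of draws that are accepted and have excess above $t_n$, which is at most $\alpha$. By Lemma \ref{lem.pass}, it remains only to prove that $t_n\to0$.

If not, there are $t>0$ and a sequence of outcomes and lists in which more than $\alpha M$ accepted draws have excess above $t$. Then (\ref{eq.A}) holds, and Lemma \ref{lem.normal} applies to $\lambda'y$ for each rational $\lambda$ in the enumeration. Let $b$ be uniform on $\{0,\dots,B\}$. Along a subsequence:
\begin{itemize}
\item $\delta$ converges to some $\delta_*$;
\item $4n^{-1}\sum_iY_i^j(Y_i^j)'$ converges to some $\Sigma$, uniformly over $j\in A$;
\item $\sqrt n(\hd_b-\delta)$ converges in distribution to some vector $e$.
\end{itemize}
By Lemma \ref{lem.normal}, $\lambda'e$ is centered normal with variance at most $\lambda'\Sigma\lambda$. This extends to all real $\lambda$ by scaling and continuity.

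Take $\lambda=\nabla F(\delta_*)$. By the delta method, the fraction of draws that are accepted and have excess above $t$ has upper limit at most
\begin{align*}
\Pr\big(|\lambda'e|\ge z\sqrt{\lambda'\Sigma\lambda}+t\big)<\alpha .
\end{align*}
This is a contradiction.
\end{proof}

When $n\Vh_0$ is bounded away from zero, the length of (\ref{eq.I}) is $1+o(1)$ times that of the robust interval. Theorem \ref{thm.lower} rules this out below the threshold, so the constant $1/\alpha$ is sharp.

\example{Cluster-robust standard errors} Fix a maximum cluster size $C$ and use $M=\lceil(1+\epsilon)\alpha^{-1}\log_2n\rceil$ draws in all. Merge units that have the same sign in every draw. Report the whole line if a merged group has more than $C$ units, or if Condition \ref{cond.M} fails for the number $n'$ of groups. Otherwise apply the procedure to the groups, with outcome totals multiplied by $n'/(Cn)$ and with the function $F(C\,\cdot)$.

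Merging treats all draws alike, and the count defining $t_{n'}$ holds for every list of assignments. So the interval remains valid in any design. Now suppose clusters of size at most $C$ are assigned by independent fair coins. The groups equal the clusters except with probability at most $n^22^{-M}\to0$. For OLS, the result is then the CR0 interval widened by $o(n^{-1/2})$, with probability tending to one.\hfill$\triangle$

\begin{remark}
The certificate shows what is possible and is not a practical recommendation. It searches over about $4^M$ sets, and the proof gives no rate for $t_n$. Coverage is proved for every design, but short intervals are proved only for fair-coin assignment of units or bounded clusters. The thresholds for unequal probabilities, more than two arms and other designs are left open.
\end{remark}

\appendix
\section{Notation Index}

\begin{center}
\begin{tabular}{|c|p{10cm}|}\hline
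$B$, $M$ & Number of simulated draws, and $B+1$\\
$s^b$, $R^b$, $Y^b$ & Signs, observation indicators and revealed outcomes of draw $b$\\
$\hd_b$, $\Vh_b$ & Horvitz-Thompson estimate and robust variance estimate at draw $b$\\
$P_0$, $P_1$ & Reference model, and imitation model given a realized parity draw\\
$f(b;T)$ & Signed sum of outcomes; the scaled error of draw $b$ when $T=\emptyset$\\
$V_j(b;T)$ & Difference of two such sums, observable from draw $j$\\
$A$, $G$ & Accepted draws, and a subset of $g>\log_2n$ of them\\ \hline
\end{tabular}
\end{center}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Abramowitz, M. and Stegun, I. A. (1964). \textit{Handbook of Mathematical Functions}. National Bureau of Standards.
\item Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \textit{Journal of Algorithms} 7.
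\item Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \textit{Annals of Applied Statistics} 11.
\item Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. \textit{Annals of Statistics} 49.
\item Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.
\item Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. arXiv:1911.03605.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \textit{Normal Approximation by Stein's Method}. Springer.
\item Chung, F. R. K., Graham, R. L. and Wilson, R. M. (1989). Quasi-random graphs. \textit{Combinatorica} 9.
\item Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \textit{Mathematische Zeitschrift} 41.
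\item Fattorini, L. (2006). Applying the Horvitz-Thompson criterion in complex designs: a computer-intensive perspective for estimating inclusion probabilities. \textit{Biometrika} 93.
\item Ferman, B. (2026). On the use of design-based simulations. arXiv:2603.11381.
\item Harshaw, C., Middleton, J. A. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\item Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.
\item Middleton, J. A. (2021). Unifying design-based inference: on bounding and estimating the variance of any linear estimator in any experimental design. arXiv:2109.09220.
\item O'Donnell, R. (2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.
\item Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
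\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \textit{Econometrica} 48.
\end{list}

\end{document}
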